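# Matching the Best Treatment Regime in a Class under Unknown Smooth Adherence: An Intention-to-Treat Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best treatment regime in a restricted class depends on who adheres to it, and adherence at deployment is rarely known. We study this problem for censored survival data from a trial with imperfect compliance and known assignment and censoring probabilities. In both the trial and the deployment, we assume no unmeasured common effect modifier and a compliance score that is bounded below by a positive constant and $\beta$-Hölder in $p$ covariates. No survival model is assumed. For any Vapnik–Chervonenkis class, we learn one regime, possibly outside the class, that competes with its best member under all such adherence patterns simultaneously. The regret is of order at most $n^{-\beta/(p-\beta)}$ for $\beta<p/3$ and $(\log n/n)^{1/2}$ otherwise. If the class contains both constant regimes, these rates are minimax optimal apart from the logarithm. For such classes and $p/4<\beta<p/2$, the method uses only intention-to-treat scores and yet has polynomially smaller worst-case regret than every method that selects from the class, even under full compliance at deployment.

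*Key words and phrases:* Imperfect compliance, instrumental variable, intention-to-treat, minimax regret, optimal treatment regimes, survival data.

## 1. Introduction

Optimal treatment regimes (OTR) are commonly learned by maximizing an estimated value over a class $\mathcal D$ of decision rules (Zhao et al., 2012, 2015; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Under noncompliance, assignment can serve as an instrumental variable (IV) for the treatment taken (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021; Qiu et al., 2021). Cui et al. (in press) developed this approach for censored survival data. They showed that, at the population level, the best IV rule in $\mathcal D$ is at least as good as the best intention-to-treat (ITT) rule in $\mathcal D$. Their comparison treats the trial's compliance score as known and presumes full compliance at deployment. They left heterogeneous adherence at deployment as an open problem.

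Adherence reweights the covariate distribution, and several lines of work address such reweighting. Positive weights leave the target unchanged when $\mathcal D$ contains the unrestricted optimum (Kallus, 2021). Otherwise, one can seek the best compromise within the class (Mo et al., 2021; Agarwal and Zhang, 2022), whose regret need not vanish. Della Penna (2026) studies the related conflict between recommendation welfare and treatment welfare in bandits.

The closest work is multi-group learning, which leaves the class in order to compete with it on many subpopulations at once (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Globus-Harris et al., 2022); see also Kim et al. (2022). Those guarantees do not exploit a pointwise lower bound on the weights. For $\beta$-Hölder weights without such a bound, no method can improve on $n^{-\beta/p}$ (Remark 3). Estimating the weights meets a similar barrier: for a mean with missing data and an arbitrary outcome regression, Robins et al. (2009) give the lower bound $n^{-2\beta/(p+2\beta)}$. Both routes need $\beta\ge p/2$ to reach the root-$n$ rate.

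In this paper, we determine the minimax regret exponent under unknown adherence when the compliance scores are $\beta$-Hölder and bounded below, and the assignment and censoring probabilities are known. The threshold for a nearly root-$n$ regret is $p/3$, and the exponent below it is $\beta/(p-\beta)$. The reason is that unknown compliance can distort a comparison of two regimes only if the treatment effect varies locally. The same variation can be exploited by switching locally between the two regimes. We prove that the gain from switching outweighs the distortion, even on cells so small that most contain no trial participant.

We also give a finite-sample counterpart to the comparison between IV and ITT analyses. Consider a trial with uniform covariates, full compliance at deployment, and a class containing both constant regimes. Records of the treatment taken then improve the minimax exponent exactly when $\beta<p/4$. For $p/4<\beta<p/2$, an ITT analysis that may leave $\mathcal D$ has a better exponent than any analysis confined to $\mathcal D$. The best rule in a class can therefore be matched faster than it can be found.

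Section 2 presents the model, the method and its optimality. Section 3 compares ITT and IV analyses, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 OTR and value function under unknown adherence

Let $X\in[0,1]^p$ denote the covariates, $U$ the unmeasured confounders, $Z\in\{\pm1\}$ the assignment and $A\in\{\pm1\}$ the treatment taken. Let $T_a\in[0,h]$ be the potential survival time restricted to the horizon $h$, with $T=T_A$, and let $C$ be the censoring time. We observe $n\ge2$ independent copies of $(X,Z,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$. Write

$$\tilde\tau(X,U)=\mathbb E(T_1-T_{-1}|X,U),\qquad \tilde\delta(X,U)=\Pr(A=1|Z=1,X,U)-\Pr(A=1|Z=-1,X,U).$$

Let $\tau(X)$ and $\delta(X)$ be their conditional means given $X$. Our first three assumptions follow Cui et al. (in press).

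**Assumption 1.** *(Valid IV)* $Z$ affects survival only through $A$, $T_a\perp\!\!\!\perp(Z,A)|X,U$, and $Z\perp\!\!\!\perp U|X$. Moreover, $\Pr(Z=1|X)$ is bounded away from 0 and 1.

**Assumption 2.** *(No unmeasured common effect modifier)* $\mathrm{Cov}(\tilde\delta,\tilde\tau|X)=0$.

**Assumption 3.** *(Censoring)* $C\perp\!\!\!\perp(T,U)|X,A,Z$, and $S_C(t|X,A,Z)=\Pr(C\ge t|X,A,Z)$ is bounded away from zero on $[0,h]$.

At deployment, a patient who is advised to take $z$ takes treatment $1$ with an unknown probability $q_z(X,U)$. This choice is independent of the potential outcomes given $(X,U)$. We call $\eta(X)=\mathbb E(q_1-q_{-1}|X)$ the adherence pattern.

**Assumption 4.** *(Deployment)* The law of $(X,U,T_1,T_{-1})$ is that of the trial, and $\mathrm{Cov}(q_1-q_{-1},\tilde\tau|X)=0$.

Let $\|f\|_\beta$ be the usual Hölder norm. It controls the derivatives of $f$ up to order $\lceil\beta\rceil-1$ and the Hölder seminorm of the highest ones. Fix $\beta>0$, $L\ge1$ and $0<\kappa\le1/4$.

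**Assumption 5.** *(Smooth positive compliance)* Both $\delta$ and $\eta$ belong to $\mathcal H=\{f:\kappa\le f\le1,\ \|f\|_\beta\le L\}$.

**Remark 1.** Assumption 4 holds if patients follow the advice with probability $\eta(X)$ and otherwise make their own choice, which may depend on $U$. Full compliance corresponds to $\eta\equiv1$, and the ITT objective corresponds to $\eta=\delta$. The distribution of $X$ is arbitrary, and $\tau$ need only be measurable.

A regime is a measurable map $g:[0,1]^p\to\{\pm1\}$. Its value is $\mathbb E\{T_{-1}+q_{g(X)}\tilde\tau\}$. Let $\mathcal D$ be a class of regimes with Vapnik–Chervonenkis dimension $v$, where $1\le v\le n$. We take $\mathcal D$ countable to avoid questions of measurability. By Assumption 4, the regret of $g$ against the best member of $\mathcal D$ is

$$R_\eta(g)=\sup_{d\in\mathcal D}\tfrac12\,\mathbb E\big[\eta(X)\tau(X)\{d(X)-g(X)\}\big].\tag{2.1}$$

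The benchmark changes with $\eta$, and the regret can be negative when $g\notin\mathcal D$. Our goal is a single regime for which $\sup_{\eta\in\mathcal H}R_\eta$ is small.

The data enter through the bounded ITT score

$$\Gamma=\frac{Z\Delta Y}{\Pr(Z|X)\,S_C(Y|X,A,Z)},\qquad\text{which satisfies}\quad\mathbb E(\Gamma|X)=\delta(X)\tau(X).\tag{2.2}$$

Indeed, Assumption 3 gives $\mathbb E(\Gamma|X)=\mathbb E(T|X,Z=1)-\mathbb E(T|X,Z=-1)$. This equals $\mathbb E(\tilde\delta\tilde\tau|X)$ by Assumption 1, and hence $\delta\tau$ by Assumption 2.

### 2.2 Learning OTR by local voting

Rescale the score so that $|\Gamma|\le1$. Put

$$\bar\beta=\min(\beta,p/3),\qquad \rho=\frac{\bar\beta}{p-\bar\beta}\le\frac12,\qquad \varepsilon=C_0\Big\{n^{-\rho}+\Big(\frac{v\log n}{n}\Big)^{1/2}\Big\}.$$

Partition $[0,1]^p$ into $2^{j_0p}$ equal cubes, called blocks. The constants $j_0$ and $C_0$ are sufficiently large and depend only on $(p,\beta,L,\kappa)$. If $\varepsilon\ge1/10$, return any member of $\mathcal D$. Otherwise, treat each block $B$ separately as follows.

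At level $j\ge0$, divide $B$ into $2^{jp}$ equal cubic cells. For a cell $Q$, let $y_Q(x)\in[0,1]^p$ be the coordinates of $x$ after rescaling $Q$ to the unit cube. Let $\Psi$ consist of the functions

$$\psi(y)=2\,\mathbb 1\{y^k\ge-1+2i/n\}-1,\qquad |k|<\bar\beta,\quad i=1,\dots,n,$$

where $y^k$ is a monomial. Write $\psi_Q(x)=\psi\{y_Q(x)\}\mathbb 1(x\in Q)$. When $\bar\beta\le1$, the only member of $\Psi$ is the constant 1. Let $J(m)$ be the largest integer $J$ with $2^{J(p-\bar\beta)}\le m$.

**The vote.** A vote takes a current regime $g$, a challenger $d\in\mathcal D$, a level $j$, a function $\psi\in\Psi$ and a set of patients. Put $\varphi=(d-g)/2$.

Each patient receives an independent $V_i$, uniform on $[-1,1]$. A patient in cell $Q$ casts the ballot $+1$ if $V_i\le\Gamma_i\varphi(X_i)\psi_Q(X_i)$, and $-1$ otherwise. Let $\sigma_Q$ be the majority ballot in $Q$, with ties and empty cells decided by a fair coin. The resulting *candidate* follows $d$ where $\sigma_Q\psi_Q=1$ and follows $g$ elsewhere.

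**The algorithm.** For $r\ge0$, let $m_r=\lfloor n2^{-r-3}\rfloor$. Set aside a validation fold of $m_r$ patients and a voting fold of $2m_r$ patients, with all folds disjoint. Let $\langle g\rangle_r$ be the average of $\Gamma g(X)\mathbb 1(X\in B)$ over validation fold $r$. Start from a maximizer $g_0$ of $\langle d\rangle_0$ over $\mathcal D$. For $r=1,2,\dots$, proceed as follows.

1. Draw $N\sim\mathrm{Poisson}(m_r)$, and take the first $\min(N,2m_r)$ patients of voting fold $r$ as voters.
2. With $g=g_{r-1}$, form the candidates for all $d\in\mathcal D$, $j\le J(m_r)$ and $\psi\in\Psi$. Use the same $V_i$ and the same coins for all of them.
3. Let $g'$ be a candidate maximizing $\langle\cdot\rangle_r$. If $\langle g'\rangle_r-\max_{d\in\mathcal D}\langle d\rangle_r\ge10\cdot2^r\varepsilon$, set $g_r=g'$ and continue. Otherwise, stop and return $g_{r-1}$.

Let $\hat g$ be the regime obtained by combining the blocks. In each block it is a decision list of at most $\log_2n$ members of $\mathcal D$. Neither $\delta$ nor $\eta$ is estimated.

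### 2.3 Regret bound and minimax optimality

**Theorem 1.** Suppose that Assumptions 1–5 hold. Run the algorithm with any score $\Gamma$, a function of one observation, that satisfies $|\Gamma|\le M$. Put $b=\mathbb E|\mathbb E(\Gamma|X)-\delta(X)\tau(X)|$. Then

$$\mathbb E\Big[\sup_{\eta\in\mathcal H}R_\eta(\hat g)\Big]_+\le C_1M\Big\{n^{-\rho}+\Big(\frac{v\log n}{n}\Big)^{1/2}\Big\}+\frac b\kappa,$$

where $C_1$ depends only on $(p,\beta,L,\kappa)$. In particular, $b=0$ for the score (2.2).

**Remark 2.** If the assignment or censoring probabilities are unknown, the score can be fitted on a separate sample, and Theorem 1 applies conditionally on that sample. One may also use the doubly robust censoring transformation of Cui et al. (in press), provided it is bounded. The term $b$ measures only the error in the ITT effect and involves no estimate of $\delta$.

To see where the exponent comes from, suppose that the treatment effect has an arbitrary sign on each of $K>n$ cells. A Hölder weight can follow these signs with amplitude $K^{-\beta/p}$, and so distort a comparison by that amount. A fraction of about $n/K$ of the cells contains a patient, so voting gains about $n/K$. The distortion dominates only when $K^{1-\beta/p}>n$, and it is then at most $n^{-\beta/(p-\beta)}$.

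For the lower bounds, let $\mathcal P$ be the set of trial laws satisfying Assumptions 1–3 in which:

- $\delta\in\mathcal H$;
- $Z$ is a fair coin independent of $(X,U)$;
- $S_C$ is a fixed known function that does not depend on $A$.

In this model, the score (2.2) does not use $A$. Learners may be randomized.

**Theorem 2.** Suppose that $\mathcal D$ contains both constant regimes. For every learner $\tilde g$, there are a law in $\mathcal P$ with $\delta\equiv1/2$ and a pattern $\eta\in\mathcal H$ such that

$$\mathbb E R_\eta(\tilde g)\ge c\,h\{n^{-\rho}+(v/n)^{1/2}\},$$

where $c>0$ depends only on $(p,\beta)$.

For a fixed such class and $\beta<p/3$, the minimax regret over $\mathcal P$ is therefore exactly of order $n^{-\beta/(p-\beta)}$.

**Remark 3.** The positive lower bound on adherence is essential. If $\eta$ ranges over all functions with $0\le\eta\le1$ and $\|\eta\|_\beta\le L$, every learner in the setting of Theorem 2 has worst-case regret at least $chn^{-\beta/p}$. This is proved in Appendix B.

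## 3. Intention-to-Treat Analysis, IV Analysis and the Role of the Decision Class

We now separate the effects of recording the treatment taken, knowing the deployment adherence, and being allowed to leave $\mathcal D$. Let $\mathcal P_u\subset\mathcal P$ consist of the laws with uniform $X$.

**Theorem 3.** Let $0<\beta<p/2$, and fix a class $\mathcal D$ of finite Vapnik–Chervonenkis dimension that contains both constant regimes. Over $\mathcal P_u$, the minimax expected regret has order $n^{-e}$, with $e$ given in Table 1. When $e=1/2$, this holds up to a factor $(\log n)^{1/2}$.

Table 1: Minimax exponents, where $\rho=\min\{1/2,\ \beta/(p-\beta)\}$.

| Learners allowed | Full compliance: $R_1$ | Unknown adherence: $\sup_{\eta\in\mathcal H}R_\eta$ |
|---|---|---|
| Output in $\mathcal D$, all data | $2\beta/(p+2\beta)$ | $0$ |
| Any output, $A$ not used | $\rho$ | $\rho$ |
| Any output, all data | $\max\{\rho,\ 2\beta/(p+2\beta)\}$ | $\rho$ |

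The first row covers every IV method that selects from $\mathcal D$, whatever its nuisance estimators or bias corrections. Under unknown adherence, no such method is uniformly consistent.

The two exponents under full compliance cross at $\beta=p/4$. For $p/4\le\beta<p/2$, neither recording $A$ nor knowing that compliance will be perfect improves the exponent of Theorem 1. For $p/4<\beta<p/2$, staying in $\mathcal D$ costs a polynomial factor. For example, take three covariates and Lipschitz compliance. Local voting has regret at most of order $(\log n/n)^{1/2}$, whereas every method confined to $\mathcal D$ has worst-case regret at least of order $n^{-2/5}$.

These findings are consistent with Proposition 1 of Cui et al. (in press), which compares two population optimizers within $\mathcal D$. Table 1 adds the statistical cost of learning the IV optimizer.

## 4. Discussion

We have shown that one regime learned from ITT scores can compete with a restricted class under every smooth adherence pattern bounded away from zero, and we have determined the best possible exponent. The upper bound uses only a bounded score and a smooth positive weight. It therefore also covers a deployment population whose covariate density ratio is unknown, $\beta$-Hölder and bounded away from zero.

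Several limitations remain. First, we exclude compliance scores that vanish or change sign, and we impose the no unmeasured common effect modifier assumption at deployment. Second, the learned regime is less interpretable than a member of $\mathcal D$; when membership is mandatory, the first row of Table 1 applies. Third, the tuning depends on $(\beta,L,\kappa)$, and we make no claim about computational efficiency or performance in small samples. Finally, we do not know whether the logarithm in Theorem 1 is necessary.

## Supplementary Material

We write $\lesssim$ for an inequality up to a constant depending only on $(p,\beta,L,\kappa)$. In Appendix C, constants may also depend on $v$, $h$ and $S_C$.

We use three standard facts about $\mathcal D$. It has at most $(n+1)^v$ restrictions to any $n$ points (Sauer's lemma). Under any probability measure, it has an $L_1$ $u$-net of size at most $(C_2/u)^v$ for $0<u\le1$, where $C_2$ is universal (Haussler, 1995). By Dudley's entropy bound, for independent random signs $\theta_i$ and fixed $c_i,x_i$, it follows that

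$$\mathbb E\sup_{d\in\mathcal D}\Big|\sum_i\theta_ic_id(x_i)\Big|\lesssim\Big(v\sum_ic_i^2\Big)^{1/2}.\tag{S.1}$$

### Appendix A. Proof of Theorem 1

Take $M=1$. Fix a block $B$, and write $\langle\varphi\rangle=\mathbb E\{\Gamma\varphi(X)\mathbb 1(X\in B)\}$. For a vote, put $\mu_Q=\langle\varphi\psi_Q\rangle$. On $B$, its candidate is $g'=g+\varphi(1+\sum_Q\sigma_Q\psi_Q)$. Hence

$$\langle g'\rangle=\langle g\rangle+\langle\varphi\rangle+W,\qquad W=\sum_Q\sigma_Q\mu_Q.\tag{A.1}$$

**Lemma 1.** *(Gain from a vote)* Fix $j$, $\psi$ and a function $\varphi$ with $|\varphi|\le1$. Let the number of voters be Poisson with mean $m$. Put $H=\sum_Q|\mu_Q|$ and $b_j=(2^{jp}/m)^{1/2}+2^{jp}/m$. For a universal $c>0$ and all $u>0$,

$$\mathbb EW\ge\frac25\,\frac{H^2}{H+b_j},\qquad \Pr(|W-\mathbb EW|>u)\le2e^{-cmu^2}.$$

*Proof.* Let $p_Q=\Pr(X\in Q)$, and ignore cells with $p_Q=0$. The numbers of positive and negative ballots in $Q$ are Poisson with means $\lambda_\pm=m(p_Q\pm\mu_Q)/2$. All these counts are independent. Let $D$ be the sum of the ballots in $Q$. By symmetry, assume $\mu_Q\ge0$.

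Then $\Pr(D=k)\ge\Pr(D=-k)$ for every $k\ge1$. Thus, for every real $t$,

$$\mathbb E\sigma_Q=\sum_{k\ge1}\{\Pr(D=k)-\Pr(D=-k)\}\ge\mathbb E\sin(tD)=e^{-mp_Q(1-\cos t)}\sin(m\mu_Q\sin t).$$

Take $t=\{1+(mp_Q)^{1/2}+m\mu_Q\}^{-1}$. We have $1-\cos t\le t^2/2$, and $\sin u\ge u\sin1$ on $[0,1]$. Since $e^{-1/2}\sin^21>2/5$,

$$\mu_Q\,\mathbb E\sigma_Q\ge\frac25\,\frac{\mu_Q^2}{|\mu_Q|+(p_Q/m)^{1/2}+1/m}.$$

Sum over $Q$, and apply the Cauchy–Schwarz inequality together with $\sum_Qp_Q^{1/2}\le2^{jp/2}$. This gives the first claim.

For the second claim, write $W=H-2\sum_Q\ell_Q$, where $\ell_Q=|\mu_Q|\mathbb 1(\sigma_Q\mu_Q<0)$. For $\mu_Q>0$, Chernoff's bound gives

$$\Pr(\ell_Q\ne0)\le\Pr(D\le0)\le\exp\{-(\lambda_+^{1/2}-\lambda_-^{1/2})^2\}\le\exp\{-m\mu_Q^2/(2p_Q)\}.$$

Therefore $\mathbb E\exp\{m\ell_Q^2/(2p_Q)\}\le2$. The $\ell_Q$ are thus independent sub-Gaussian variables whose squared sub-Gaussian norms sum to at most $2/m$. The claim follows from Hoeffding's inequality for centered sub-Gaussian sums (Vershynin, 2018, Section 2.6). ∎

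Let $G_m(\varphi)\ge0$ be the largest value of $\mathbb EW$ over $j\le J(m)$ and $\psi\in\Psi$. For $\eta\in\mathcal H$, put $w=\eta/\delta$ and $f=w/w(x_B)-1$, where $x_B$ is the center of $B$. Note that $\kappa\le w\le1/\kappa$ and $\|w\|_{\bar\beta}\lesssim1$.

**Lemma 2.** *(Voting outweighs reweighting)* There are constants $j_0$ and $C_3$, depending only on $(p,\beta,L,\kappa)$, such that for all $\delta,\eta\in\mathcal H$, $|\varphi|\le1$ and $1\le m\le n$,

$$|\langle f\varphi\rangle|\le\tfrac18G_m(\varphi)+C_3m^{-\rho}.$$

*Proof.* Let $J=J(m)$. For a cell $Q$ at level $j$, let $P_Q$ be the Taylor polynomial of $f$ of degree $\lceil\bar\beta\rceil-1$ at the center of $Q$. On $Q$ we have $|f-P_Q|\lesssim2^{-(j_0+j)\bar\beta}$. On $B$ we have $|f|\lesssim2^{-j_0\min(\bar\beta,1)}$.

Expand $f$ as $P_B$, plus the differences between the polynomials of cells and of their parents, plus a remainder. All norms on polynomials of bounded degree are equivalent. We therefore obtain, on $B$,

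$$f=\sum_{j=0}^J\ \sum_{Q\text{ at level }j}\ \sum_{|k|<\bar\beta}c_{Q,k}\,y_Q^k\,\mathbb 1_Q+O(2^{-J\bar\beta}),$$

where

$$\alpha_j:=\sum_k\max_{Q\text{ at level }j}|c_{Q,k}|\lesssim2^{-j_0\min(\bar\beta,1)}2^{-j\bar\beta}.$$

Choose $j_0$ so that $\sum_j\alpha_j\le1/40$. The remainder is $O(m^{-\rho})$ by the definition of $J$.

Each monomial $y^k$ is uniformly within $2/n$ of the average of its $n$ associated functions in $\Psi$. Put $H_j=\max_{\psi\in\Psi}\sum_{Q\text{ at level }j}|\langle\varphi\psi_Q\rangle|$. It follows that

$$|\langle f\varphi\rangle|\le\sum_{j\le J}\alpha_jH_j+O(m^{-\rho}).$$

Let $\bar G=5G_m(\varphi)/2$. Lemma 1 gives $H_j^2\le\bar G(H_j+b_j)$, and hence $H_j\le\bar G+(\bar Gb_j)^{1/2}$. With $\Sigma=\sum_{j\le J}\alpha_jb_j^{1/2}$,

$$\sum_{j\le J}\alpha_jH_j\le\frac{\bar G}{40}+\bar G^{1/2}\Sigma\le\frac{\bar G}{20}+10\Sigma^2=\frac{G_m(\varphi)}8+10\Sigma^2.$$

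It remains to show that $\Sigma\lesssim m^{-\rho/2}$. We have

$$\Sigma\lesssim m^{-1/4}\sum_{j\le J}2^{j(p/4-\bar\beta)}+m^{-1/2}\sum_{j\le J}2^{j(p/2-\bar\beta)}.$$

Since $\bar\beta<p/2$ and $2^J\le m^{1/(p-\bar\beta)}$, the second term is $O(m^{-\rho/2})$. If $\bar\beta>p/4$, the first term is $O(m^{-1/4})$, which suffices because $\rho\le1/2$. If $\bar\beta\le p/4$, it is at most $(J+1)m^{-3\rho/4}\lesssim m^{-\rho/2}$. ∎

*Proof of Theorem 1.* By (2.1) and $w\le1/\kappa$,

$$R_\eta(\hat g)\le\sum_Bw(x_B)\sup_{d\in\mathcal D}\big\langle(1+f)(d-\hat g)/2\big\rangle+b/\kappa,\tag{A.2}$$

where $f$ and $\langle\cdot\rangle$ refer to block $B$. The sum is always at most $1/\kappa$, so we may assume $\varepsilon<1/10$.

Fix a block, and define

$$\Lambda(g)=\langle g\rangle-\sup_{d\in\mathcal D}\langle d\rangle,\qquad F(g)=\sup_{\eta\in\mathcal H,\ d\in\mathcal D}\langle(1+f)(d-g)/2\rangle.$$

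Put $t_r=10\cdot2^r\varepsilon$ and $\varepsilon_r=2^{r/2}\varepsilon$. An empirical advantage cannot exceed 2. The algorithm therefore stops no later than the first round $\bar r$ with $t_{\bar r}>2$, and $2^{\bar r}\le2/(5\varepsilon)$. Consequently $\bar r\le\log_2n$, and $m_r\ge\lfloor5n\varepsilon/16\rfloor$ for $r\le\bar r$. For large $C_0$, we have $m_r\ge6\log n$ and $C_3m_r^{-\rho}\le\varepsilon_r$ in all these rounds.

*The good event.* Condition on the rounds before round $r\ge1$. Choose $(\eta,d)$ attaining $F(g_{r-1})$ to within $\varepsilon$. Put $\varphi=(d-g_{r-1})/2$, and choose $(j,\psi)$ attaining $G_{m_r}(\varphi)$. These choices do not depend on the data of round $r$. For large $C_0$, each of the following statements fails with probability $O(n^{-2})$.

(i) The vote indexed by $(d,j,\psi)$ satisfies $W\ge G_{m_r}(\varphi)-\varepsilon_r$.

(ii) Every candidate $g$ of round $r$, and every $g\in\mathcal D$, satisfies $|\langle g\rangle_r-\langle g\rangle|\le\varepsilon_r$.

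Statement (i) follows from Lemma 1 and $\Pr(N>2m_r)\le e^{-m_r/3}$.

For (ii), condition also on the voting fold and the auxiliary randomness. The values of a candidate on the validation fold are determined by $j$, $\psi$ and the restriction of $d$ to the two folds. There are thus at most $\{J(m_r)+1\}|\Psi|(n+1)^v$ distinct value vectors, and the logarithm of this number is $O(v\log n)$. Symmetrization, the finite-class maximal inequality and the bounded differences inequality give (ii). The same argument covers $\mathcal D$ in round 0.

By a union bound, these statements hold in all blocks and all executed rounds with probability $1-O(1/n)$. We work on that event.

*The stopping round.* Suppose that the algorithm stops in round $r$ and returns $g=g_{r-1}$. By (ii), every candidate $g'$ satisfies $\Lambda(g')\le t_r+2\varepsilon_r$. Apply this to the candidate in (i). Equation (A.1) yields

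$$G_{m_r}(\varphi)\le t_r+3\varepsilon_r-\Lambda(g)-\langle\varphi\rangle.$$

Also $\langle\varphi\rangle\le-\Lambda(g)/2$. Lemma 2 now gives

$$F(g)-\varepsilon\le\langle\varphi\rangle+\tfrac18G_{m_r}(\varphi)+\varepsilon_r\le-\tfrac9{16}\Lambda(g)+\tfrac18t_r+\tfrac{11}8\varepsilon_r.\tag{A.3}$$

If $r=1$, then $\Lambda(g_0)\ge-2\varepsilon$, and (A.3) gives $F(g)\le7\varepsilon$.

If $r\ge2$, then $g$ was accepted in round $r-1$. Hence $\Lambda(g)\ge t_{r-1}-2\varepsilon_{r-1}\ge4\cdot2^r\varepsilon$. Since $\varepsilon_r\le2^{r-1}\varepsilon$, inequality (A.3) gives $F(g)\le\varepsilon-\frac5{16}2^r\varepsilon<0$.

The sum in (A.2) is therefore at most $7\cdot2^{j_0p}\varepsilon/\kappa$ on the good event, simultaneously for all $\eta\in\mathcal H$. The complementary event contributes $O(1/n)$ to the expectation. ∎

### Appendix B. Proofs of Theorem 2 and Remark 3

**A family of trials.** Let $\delta\in\mathcal H$, and let $t$ be a measurable function with $|t|\le1/2$. Given $X$, let $U$ label the patient as a complier with probability $\delta$. For each $a=\pm1$, let it label the patient as one who always takes $a$ with probability $(1-\delta)/2$.

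Put $T_a=h(3+\zeta_a)/4$, where $\zeta_a\in\{\pm1\}$. For compliers, let $\mathbb E\zeta_a=at$. For patients who always take $a$, let $\mathbb E\zeta_a=0$ and $\mathbb E\zeta_{-a}=-2at$. Then $\tilde\tau=ht/2$ for every value of $U$, so the covariance conditions in Assumptions 2 and 4 hold. With independent assignment and censoring, this law belongs to $\mathcal P$. Writing $\zeta=\zeta_A$,

$$\Pr(Z=z,A=a,\zeta=y|X)=\tfrac18\{1+az\delta+(a+z)y\,\delta t\}.\tag{B.1}$$

Censoring has a known law and can be simulated from uncensored data. We may therefore let the learner observe $(X,Z,A,\zeta)$, or $(X,Z,\zeta)$ if it does not use $A$.

**The parametric term.** Let $X$ be uniform on $v$ points $x_i$ shattered by $\mathcal D$. Take $\delta\equiv1/2$, $\eta\equiv1$ and $t(x_i)=u\theta_i$, where the $\theta_i$ are independent random signs. The regret is

$$\frac{hu}{4v}\sum_i\{1-\theta_i\tilde g(x_i)\}.$$

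By (B.1), two sample laws that differ in one sign have Kullback–Leibler divergence $O(nu^2/v)$. Take $u$ to be a small multiple of $(v/n)^{1/2}$. Pinsker's inequality gives $\mathbb E\theta_i\tilde g(x_i)\le1/2$, so the expected regret is at least $hu/8$.

The same argument with $t\equiv\pm u$ gives a lower bound of order $hn^{-1/2}$ over $\mathcal P_u$, with $\eta\equiv1$.

**The nonparametric term.** Let $X$ be uniform on $[0,1]^p$, and divide the cube into $K$ equal cubic cells. Every choice of $K$ below is rounded up to a $p$th power.

Fix a nonzero smooth bump with values in $[0,1]$, supported inside the open unit cube. Let $\chi$ equal its rescaled copy on every cell. Let $s$ and the $\theta_Q$ be independent random signs, and put $\theta(x)=\theta_Q$ on $Q$. Take $\alpha=c_1K^{-\beta/p}$, with $c_1\le1/8$ so small that $\|\alpha\theta\chi\|_\beta\le1/2$ for all sign patterns. Consider two priors:

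$$\text{(I)}\quad\delta\equiv\tfrac12,\quad t=\theta/4,\quad\eta=\tfrac12-s\alpha\theta\chi;\qquad\qquad\text{(II)}\quad\delta=\tfrac12+s\alpha\theta\chi,\quad t=\theta/(8\delta),\quad\eta\equiv1.$$

Under both priors, $\eta t=\omega(\theta-2s\alpha\chi)$ for a nonrandom function $\omega$ with values in $[1/8,1/3]$. Specifically, $\omega=1/8$ under (I), and $\omega=\{4(1-4\alpha^2\chi^2)\}^{-1}$ under (II).

Let $\nu$ be the total variation distance between the laws of the learner's data given $s=1$ and given $s=-1$. Then $\mathbb E\{s\tilde g(x)\}\ge-\nu$. Comparing $\tilde g$ with the constant regime $-s$ and averaging over the prior gives

$$\frac4h\,\mathbb ER_\eta(\tilde g)\ge2\alpha(1-\nu)\int\omega\chi-\mathbb E\int\omega\theta\tilde g.\tag{B.2}$$

The integral $\int\omega\chi$ is bounded below by a positive constant that does not depend on $K$. If a cell contains no observation, its sign is conditionally independent of the data. Hence every learner satisfies

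$$\mathbb E\{\theta(x)\tilde g(x)\}\le n/K.\tag{B.3}$$

Under (I), the data do not depend on $s$, so $\nu=0$. For $\beta<p/3$, take $K$ to be a large multiple of $n^{p/(p-\beta)}$. Then $n/K$ is a small multiple of $\alpha$. Equations (B.2) and (B.3) give

$$\mathbb ER_\eta(\tilde g)\gtrsim hn^{-\beta/(p-\beta)}.$$

For $\beta\ge p/3$, we have $n^{-\rho}\le(v/n)^{1/2}$, and the parametric bound suffices. Taking the larger of the two lower bounds proves Theorem 2. ∎

For Remark 3, use the trial in (I) with $\eta=\alpha(1-s\theta)\chi/2$ and $K=2n$. Then $\eta t=\alpha\chi(\theta-s)/8$. The same comparison yields

$$\frac4h\,\mathbb ER_\eta(\tilde g)\ge\frac\alpha8\Big(1-\frac nK\Big)\int\chi\gtrsim n^{-\beta/p}.\qquad∎$$

### Appendix C. Proof of Theorem 3

**A bound on $\nu$.** The following mixture calculation is of the type used by Robins et al. (2009). We claim that under (II), with all data observed and $K\ge n$,

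$$\nu^2\lesssim n^2\alpha^2/K.\tag{C.1}$$

Condition on the cells in which the observations fall. Given $s$, the cells are independent. Within a cell, take as reference law a uniform $X$ together with the probabilities $(1+az/2)/8$ for $(z,a,y)$. By (B.1), one observation has relative density $1+\theta_Q(u_1+su_2)$, where

$$u_1=\frac{(a+z)y}{8(1+az/2)},\qquad u_2=\frac{\alpha\chi az}{1+az/2}.$$

Under the reference law, $u_1$ and $u_2$ are centered and orthogonal. They satisfy $|u_1|+|u_2|\le1/2$ and $\mathbb Eu_2^2\le4\alpha^2$.

Suppose that the cell contains $k$ observations. Let $\mathcal L_s\ge2^{-k}$ be their joint relative density, averaged over $\theta_Q$. With $\Phi(u)=\{(1+u)^k+(1-u)^k\}/2$,

$$\mathbb E(\mathcal L_1-\mathcal L_{-1})^2=2\Phi(\mathbb Eu_1^2+\mathbb Eu_2^2)-2\Phi(\mathbb Eu_1^2-\mathbb Eu_2^2).$$

This vanishes for $k\le1$ and is at most $8\alpha^2k2^k$ otherwise. Consequently,

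$$\mathbb E(\mathcal L_1^{1/2}-\mathcal L_{-1}^{1/2})^2\le2\alpha^2k4^k\,\mathbb 1(k\ge2).$$

A given cell contains exactly $k$ observations with probability at most $(n/K)^k/k!$. Squared Hellinger distance is subadditive over independent cells and dominates squared total variation. Therefore

$$\nu^2\le2\alpha^2K\sum_{k\ge2}\frac{k(4n/K)^k}{k!},$$

which proves (C.1).

**Lower bounds in the second and third rows.** If $\beta\ge p/3$, all four entries equal $1/2$ and follow from the parametric bound over $\mathcal P_u$. Now let $\beta<p/3$. The two entries for unknown adherence were obtained from prior (I) in Appendix B.

For full compliance, use (II). There $\delta t=\theta/8$, so by (B.1) the law of $(X,Z,\zeta)$ does not depend on $s$. A learner that does not use $A$ thus has $\nu=0$, and the argument for (I) applies unchanged.

For a learner with all the data, take $K$ to be a large multiple of

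$$\max\{n^{p/(p-\beta)},\ n^{2p/(p+2\beta)}\}.$$

Then $\nu\le1/2$ by (C.1), and $n/K$ is a small multiple of $\alpha$. By (B.2) and (B.3), the regret is at least of order $\alpha$, which gives the stated exponent.

**Lower bounds in the first row.** Suppose that $\tilde g\in\mathcal D$. Draw one independent uniform point $x_Q$ from each cell. Jensen's inequality and (S.1) give

$$\mathbb E\int\omega\theta\tilde g\le\frac1K\,\mathbb E\sup_{d\in\mathcal D}\sum_Q\theta_Q\,\omega(x_Q)\,d(x_Q)\lesssim(v/K)^{1/2}.$$

Since $\beta<p/2$, this is a small multiple of $\alpha$ once $K$ exceeds a constant depending on $v$. Under (I), such a fixed $K$ in (B.2) gives a positive lower bound that does not depend on $n$. Under (II), take $K$ to be a large multiple of $n^{2p/(p+2\beta)}$. Then (C.1) and (B.2) give the lower bound of order $n^{-2\beta/(p+2\beta)}$.

**Upper bounds.** Theorem 1 gives the exponent $\rho$ without using $A$, and the exponent $0$ is trivial. It remains to attain $2\beta/(p+2\beta)$ within $\mathcal D$ when $\eta\equiv1$. We use a standard second-order correction (Robins et al., 2008; Newey and Robins, 2018). Split the sample into three folds of equal size, up to rounding.

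Let $\Pi_K(x,x')$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree less than $\beta$ on $K$ equal cubes. It is $O(K)$ when $x$ and $x'$ share a cube, and zero otherwise. Since $\mathbb E(ZA|X)=\delta(X)$, the fold average of $\Pi_K(x,X_i)Z_iA_i$ estimates $\delta(x)$ with bias $O(K^{-\beta/p})$ and variance $O(K/n)$, uniformly in $x$.

Let $\hat\delta$ be this estimator on the first fold with $K\asymp n^{p/(p+2\beta)}$, truncated to $[\kappa,1]$. Let $\check\delta$ be the untruncated estimator on the second fold with $K\asymp n^{2p/(p+2\beta)}$. From now on, $K$ denotes the latter value. Put

$$\hat w=2/\hat\delta-\check\delta/\hat\delta^2,\qquad r_n=n^{-2\beta/(p+2\beta)}.$$

Select $d\in\mathcal D$ by maximizing the third-fold average of $\hat w(X)\Gamma d(X)$. The regret is at most the uniform deviation of this criterion from $\mathbb E\{\Gamma d(X)/\delta(X)\}$. That deviation has three parts.

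First, by symmetrization and (S.1), the sampling error of the third fold has expected supremum

$$O\{n^{-1/2}(1+K/n)^{1/2}\}=O(r_n).$$

Second,

$$\mathbb E(\hat w|\hat\delta)-\frac1\delta=-\frac{(\hat\delta-\delta)^2}{\delta\hat\delta^2}+O(K^{-\beta/p}),$$

which has expected $L_1$ norm $O(r_n)$.

Third, there is the process

$$d\mapsto\int\delta\tau\,d\,(\check\delta-\mathbb E\check\delta)/\hat\delta^2 .$$

Given $\hat\delta$, each of its values is a centered average of independent bounded variables, because $\int|\Pi_K(x,x')|\,dx=O(1)$. The process is also $O(n^2)$-Lipschitz in $d$ for the $L_1$ norm. Hoeffding's inequality on an $n^{-3}$-net of $\mathcal D$ bounds its expected supremum by $O\{(\log n/n)^{1/2}\}$. This is $O(r_n)$ because $\beta<p/2$. ∎

## Acknowledgments

Building a decision list by successive local replacements follows Tosh and Hsu (2022) and Globus-Harris et al. (2022). The idea that a small predictive advantage can be available long before a function is learnable appears in Goldman et al. (1995). Kong and Valiant (2018) study a related phenomenon for estimating attainable accuracy.

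## References

Agarwal, A. and T. Zhang (2022). Minimax regret optimization for robust machine learning under distribution shift. *Conference on Learning Theory*.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*, 133–161.

Cui, Y., J. Guo, W. Li, F. Tanser, and D. Xiang (in press). Learning optimal treatment regimes with survival data under imperfect compliance: An instrumental variable approach. *Statistica Sinica*, doi:10.5705/ss.202024.0420.

Cui, Y. and E. Tchetgen Tchetgen (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association 116*, 162–173.

Della Penna, N. (2026). What do we care about in bandits with noncompliance? BRACE: Bandits with recommendations, abstention, and certified effects. *arXiv:2603.09532*.

Globus-Harris, I., M. Kearns, and A. Roth (2022). An algorithmic framework for bias bounties. *ACM Conference on Fairness, Accountability, and Transparency*.

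Goldman, S. A., M. J. Kearns, and R. E. Schapire (1995). On the sample complexity of weakly learning. *Information and Computation 117*, 276–287.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A 69*, 217–232.

Kallus, N. (2021). More efficient policy learning via optimal retargeting. *Journal of the American Statistical Association 116*, 646–658.

Kim, M. P., C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences 119*, e2108097119.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

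Mo, W., Z. Qi, and Y. Liu (2021). Learning optimal distributionally robust individualized treatment rules. *Journal of the American Statistical Association 116*, 659–674.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*.

Qiu, H., M. Carone, E. Sadikova, M. Petukhova, R. C. Kessler, and A. Luedtke (2021). Optimal individualized decision rules using instrumental variable methods. *Journal of the American Statistical Association 116*, 174–191.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

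Rothblum, G. N. and G. Yona (2021). Multi-group agnostic PAC learnability. *International Conference on Machine Learning*.

Tosh, C. J. and D. Hsu (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *International Conference on Machine Learning*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B 80*, 531–550.

Zhao, Y., D. Zeng, E. B. Laber, R. Song, M. Yuan, and M. R. Kosorok (2015). Doubly robust learning for estimating individualized treatment with censored data. *Biometrika 102*, 151–168.

Zhao, Y., D. Zeng, A. J. Rush, and M. R. Kosorok (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association 107*, 1106–1118.
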